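\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ur}{\underline r}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Minimax Regret for Hierarchical Constrained Bandits of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hierarchical constrained bandit, an agent builds each action through $H$ successive choices among at most $K$ options, and every level carries an unknown cost constraint. We consider $d$-dimensional linear models in which each randomized choice must satisfy its constraint and a fallback with safety margin $\gamma$ is known. For contexts fixed in advance and $T\ge d^2$ rounds, we show that the minimax regret is
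$\min\{T,\,(H/\gamma)\sqrt{dT\min\{d,H\log K\}}\}$ up to logarithmic factors. For a bounded number of levels this is $\widetilde O(\sqrt{dT\log K}/\gamma)$, whereas the best earlier contextual bound, even for one level, is $\widetilde O(d\sqrt T/\gamma)$. If the cost noise is independent across levels, the factor $H\log K$ falls to $\log K$ for long horizons. If contexts are chosen adaptively, the rate rises to $Hd\sqrt T/\gamma$, even with two actions per level. One layered confidence-bound algorithm attains all three rates, and we prove a matching lower bound for each.
\end{abstract}

\section{Introduction}

A contextual bandit algorithm learns from the outcomes of its own decisions. In many applications a decision has several parts, such as a data center, then a server, then a configuration, and each part is subject to its own limit on cost. Baheri \cite{baheri} proposed hierarchical constrained bandits (HCB) to model this situation, together with the HC-UCB algorithm. The main theorem of \cite{baheri} states a regret bound of
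\[
O\big(\sqrt{dT\log(\lambda+T/d)}+d\sqrt T\log(1/\delta)\big).
\]
Its proof treats two levels, with at most $d$ low-level actions, and assumes a no-regret algorithm for the lower level. This leaves three questions.

\begin{enumerate}
\item \textbf{Dimension:} Without constraints, finite action sets allow regret $\widetilde O(\sqrt{dT})$. Can a constrained agent also avoid the term $d\sqrt T$?
\item \textbf{Depth:} How does the optimal regret grow with the number of levels?
\item \textbf{Safety:} HC-UCB admits an action when a \emph{lower} confidence bound on its cost is below the threshold, which does not imply feasibility. What regret is possible when the constraints are enforced?
\end{enumerate}

\head{Related Work.} With one level, our model is the stage-wise constrained linear bandit of Pacchiano et al.\ \cite{pac21,pac25}, with the constraint imposed on the action distribution. They prove regret $\widetilde O(d\sqrt T/\gamma)$, and $\widetilde O(\sqrt{KT}/\gamma)$ for $K$ arms without contexts. Hu, Simchi-Levi and Azizan \cite{hu} allow general function classes with i.i.d.\ contexts and certify feasibility at all contexts at once. For linear costs their bound still contains $d\sqrt T/\gamma$ when there are few actions. In the related model of \cite{amani19,moradipari}, where actions can be scaled continuously, Hutchinson, Turan and Alizadeh \cite{hutchinson} obtain $\widetilde O(\sqrt{dT}/\gamma^2)$ for a fixed finite set of directions, without contexts. Per-step constraints in linear Markov decision processes are studied in \cite{amani21}, and margin-dependent lower bounds appear in \cite{pac25,genalti}. Theorem 4 of \cite{baheri} states a $\widetilde O(\sqrt{dT})$ bound, but its last simplification drops a factor $\sqrt d$ from the confidence radius. Theorem 7 there states a lower bound of order $\sqrt{dHT}$.

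Without constraints, the rate $\widetilde O(\sqrt{dT})$ for contexts fixed in advance comes from the layered data sets of Auer \cite{auer} and Chu et al.\ \cite{chu}. For adaptive contexts and $K\le d$, Jin \cite{jin} shows that the rate is $K^{1/4}\sqrt{dT}$.

We borrow layering from \cite{auer,chu} and mixing with a safe action from \cite{pac21}. Correcting a policy during execution is known as shielding \cite{shield}. Our lower bounds use the standard hypercube argument \cite[Ch.~24]{ls} and Jin's device of disguising the whitened posterior error as a random feature vector \cite{jin}.

\head{Our Contributions.}
\begin{enumerate}
\item We give an algorithm for every depth that is safe with high probability and has the regret in Table~\ref{tab}. To our knowledge, the rate $\sqrt{dT\log K}/\gamma$ is new even for $H=1$. Two components are specific to hierarchies. A dyadic schedule over the levels opens safe routes to deep nodes. A held-out audit certifies only the nodes being visited, which avoids a union bound over the whole tree.
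\item We prove lower bounds that match jointly in $d,H,K,T$ and $\gamma$. In particular, with two actions, adaptive contexts cost a safe agent a factor $\sqrt d$, although they cost an unconstrained agent at most logarithmic factors.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Setting & $\omega$ & $\omega'$ & Rate for bounded $K$\\
\midrule
(I) fixed contexts, independent levels & $\min\{d,\log_2K\}$ & $\min\{d,H\log_2K\}$ & $H\sqrt{dT}/\gamma$\\
(O) fixed contexts & $\min\{d,H\log_2K\}$ & $\omega$ & $H\sqrt{dT\min\{d,H\}}/\gamma$\\
(A) adaptive contexts & $d$ & $\omega$ & $Hd\sqrt T/\gamma$\\
\bottomrule
\end{tabular}
\caption{For $T\ge d^2$ the minimax regret is $\min\{T,(H/\gamma)\sqrt{d\omega T}\}$ up to logarithms. In setting (I) we also need $H=O(1)$ or $T\ge H^4d\omega/\gamma^2$. The parameter $\omega'$ enters the additive term of Theorem~\ref{upper}.}
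\label{tab}
\end{table}

\head{Paper Organization.} Section 2 gives the model and the algorithm. Section 3 proves the regret bound, the safety guarantee and the lower bound. Section 4 concludes.

\section{Methodology}

\head{Problem Formulation.} In round $t\le T$ the agent sees a context, which specifies a rooted tree. All leaves have depth $H$, and each node has at most $K\ge2$ children. A node $v$ of depth $h\ge1$ represents a partial action $a^{(1:h)}$ and has a known feature $\phi(v)\in\mathbb R^d$ with $\|\phi(v)\|_2\le1$. The unknown parameters $\theta_r,\theta_c^{(1)},\dots,\theta_c^{(H)}$ have norm at most one, and the thresholds $\tau^{(h)}$ are known. The mean reward of a leaf and the mean excess cost of a node of depth $h$ are
\[
r(v)=\phi(v)^\top\theta_r\in[0,1],\qquad g(v)=\phi(v)^\top\theta_c^{(h)}-\tau^{(h)}.
\]
Every internal node $u$ has a known \emph{fallback} child $b(u)$ with $g(b(u))\le-\gamma$, where $\gamma\in(0,1]$ is known.

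The agent starts at the root. At each level it chooses a distribution $p$ on the children of its current node and draws a child from $p$. After reaching a leaf $a_t$, it observes a noisy reward and the $H$ noisy costs on its path. A run is \emph{safe} if $\sum_vp(v)g(v)\le0$ in all $HT$ draws. Each constraint is thus conditional on the past, the context and the choices already made at higher levels.

A policy $\pi$ gives a distribution $\pi(\cdot|u)$ at every internal node, and $\E_\pi$ is the expectation over its path $v_0,\dots,v_H$. For a function $f$ on nodes, let $\pi f(u)=\sum_v\pi(v|u)f(v)$, and let $\Pi(f)$ be the set of policies with $\pi f\le0$ at all internal nodes. The regret is
\[
R_T=\sum_{t=1}^T\big(V_t^*-r(a_t)\big),\qquad V_t^*=\max_{\pi\in\Pi(g)}\E_\pi r(v_H).
\]
The benchmark $V_t^*$ is at least the reward of the best path all of whose nodes are feasible.

This formulation makes two necessary changes to \cite{baheri}. First, the means displayed there depend on the context alone, so that all actions are equivalent. We let the features depend on the action. Second, safety requires a fallback and must be imposed on the distribution, as observed in \cite{pac25}. Indeed, suppose that the only rewarding action has excess cost zero in one instance and positive in another. The instances look the same until that action is played. An agent that avoids infeasible \emph{actions} with probability $1-\delta$ therefore has linear regret in the first instance.

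Each round has a noise array, with one entry for every cost and reward in the tree. Given the past and the context, the array is independent of the agent's current randomization, and each entry $\eta$ satisfies $\E e^{y\eta}\le e^{y^2/2}$ for all real $y$. We consider three nested settings.
\begin{itemize}
\item[(A)] The context may depend on the parameters and on past actions and observations.
\item[(O)] The contexts and the laws of the arrays are fixed in advance, and the arrays of different rounds are independent.
\item[(I)] In addition to (O), the $H$ sub-arrays of cost noise, one per level, are independent.
\end{itemize}
Table~\ref{tab} defines $\omega$ and $\omega'$ in each setting. Always $\omega\le\omega'\le H\omega$.

We will often mix a policy with the fallbacks. Define
\[
q_{\pi,f}(u)=\frac{\gamma}{\gamma+[\pi f(u)]_+},\qquad
\pi^f(\cdot|u)=q_{\pi,f}(u)\,\pi(\cdot|u)+(1-q_{\pi,f}(u))\,\delta_{b(u)} .
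\]
Then $q_{\pi,f}$ is nonincreasing in $f$, and $\pi^f\in\Pi(f)$ whenever $f\le-\gamma$ at all fallbacks. For any $F\ge0$,
\begin{align}
\E_{\pi^f}F(v_h)&\ge\E_\pi\Big[F(v_h)\prod_{j<h}q_{\pi,f}(v_j)\Big],\label{mix}\\
\prod_{j<h}q_{\pi,f}(v_j)&\ge e^{-y}\ge1-y,\qquad\text{where } y=\frac1\gamma\sum_{j<h}[\pi f(v_j)]_+ .\label{prod}
\end{align}

We now describe the algorithm, \emph{layered HC-UCB}. For $\delta\in(0,1)$ put
\[
\Lambda=\ln\frac{100H^2T^2}{\gamma\delta},\qquad \kappa=16\Lambda\omega,\qquad\beta^2=16\Lambda\omega',\qquad
\eps^\circ=\frac{H\Lambda}{\gamma}\sqrt{\frac{d\omega}T},
\]
\[
L=\lceil\log_2(3/\gamma)\rceil,\qquad \ell=\lfloor\log_2H\rfloor+3,\qquad n=H(L+\ell),\qquad\eps_s=2^{-s}.
\]
Let $S$ be the least positive integer with $\eps_S\le\eps^\circ$. Note that $S\le T$.

\head{1. Parameter Estimation:} A \emph{block} is an integer interval $(i2^j,(i+1)2^j]$ contained in $[H]=\{1,\dots,H\}$. Order the blocks by right endpoint, breaking ties by increasing length. Each \emph{scale} $s=1,\dots,S$ consists of the following \emph{stages}, in order. A stage $k$ has a set of levels $I_k$ and a weight $M_k$.
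\begin{itemize}
\item For each block $I$ there are $L$ \emph{access} stages if $|I|=1$, and one otherwise. They have $I_k=I$ and $M_k=M:=700\beta^2\ell^2n/\gamma^2$.
\item Then come one \emph{planning} stage and one \emph{audit} stage. Both have $I_k=[H]$ and $M_k=700H\kappa/(\gamma^2\eps_s)$.
\end{itemize}
The access stages of one scale satisfy $\sum_k|I_k|\le n$. The total number $J$ of stages is at most $4HLS\le12HT/\gamma$.

Each stage keeps its own data set of recorded rounds. From these data alone it computes ridge estimates $\hat r_k$ and $\hat g_k$, separately for each level and with regularization parameter $1$. Let $V_{k,h}$ be the identity plus the sum of $\phi\phi^\top$ over its recorded nodes of depth $h$. For $v$ of depth $h$ define
\[
\sigma_k(v)=\|\phi(v)\|_{V_{k,h}^{-1}}\le1,\qquad Q_k(\pi)=\E_\pi\sum_{h\in I_k}\sigma_k(v_h)^2 .
\]
We suppress the round index on these quantities.

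\head{2. Confidence Interval Construction:} At the start of every round, set $G(v)=1-\tau^{(h)}$ at depth $h$, and replace this value by $\min\{1-\tau^{(h)},-\gamma\}$ at fallbacks. Then $g\le G\le g+2$. Let $P_0$ and $A_0$ equal this initial function, and let $\ur_0=0$. For a scale $s\ge1$ with planning stage $\mathsf p$ and audit stage $\mathsf a$, put $\lambda_s=2H\kappa/(\gamma\eps_s)$ and
\[
P_s=\hat g_{\mathsf p}+\lambda_s(\sigma_{\mathsf p}^2+\sigma_{\mathsf a}^2),\qquad
A_s=\hat g_{\mathsf a}+\sqrt\kappa\,\sigma_{\mathsf a},\qquad
\ur_s=[\hat r_{\mathsf p}-\beta\sigma_{\mathsf p}]_+ .
\]
The planning cost $P_s$ may underestimate $g$, but we will see that its total shortfall along any path is small. The audit cost $A_s$ corrects this shortfall at the nodes visited.

\head{3. Action Selection:} Scan the stages in order. At stage $k$ of scale $s$, let $f_k=\min\{G,P_{s-1}\}$ and compute, with a fixed rule for ties,
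\begin{equation}\label{select}
\pi_k\in\arg\max_{\pi\in\Pi(f_k)}\big\{\E_\pi\ur_{s-1}(v_H)+M_kQ_k(\pi)\big\}.
\end{equation}
If $M_kQ_k(\pi_k)>\eps_s$, stop and set $k_t=k$, $s_t=s-1$ and $\bar\pi_t=\pi_k$. Otherwise the stage \emph{passes}. When an access stage passes, replace $G$ by $\min\{G,\hat g_k+\beta\sigma_k\}$ on the levels in $I_k$. If all stages pass, set $k_t=\infty$ and $s_t=S$, and let $\bar\pi_t$ maximize $\E_\pi\ur_S(v_H)$ over $\Pi(\min\{G,P_S\})$.

\head{4. Audited Execution:} Let $\bar q_t=q_{\bar\pi_t,\min\{G,A_{s_t}\}}$. Draw a \emph{planned path} $v_{t,0},\dots,v_{t,H}$ from $\bar\pi_t$ and an independent $U_t$ uniform on $[0,1]$. At level $h$, move to $v_{t,h}$ provided that $U_t\le\prod_{j<h}\bar q_t(v_{t,j})$. Once this fails, the round is \emph{interrupted} and the agent takes fallbacks down to a leaf. Record the round in stage $k_t$ if $k_t<\infty$, $U_t\le1/2$ and there was no interruption.

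The draws are made lazily: $v_{t,h}$ and the outcome of the $h$-th comparison are sampled only at level $h$. Hence, at a node $u$ reached without interruption, the agent follows $\bar\pi_t(\cdot|u)$ with probability $\bar q_t(u)$ and otherwise takes $b(u)$.

Backward induction solves \eqref{select}, with one linear program in at most $K$ variables per node. The time per round is therefore polynomial in $d$, $\Lambda$ and the size of the tree.

\section{Theoretical Results}

Throughout, $C$ and $c$ are positive absolute constants, and $\widetilde O$ hides powers of $\Lambda$ in our bounds.

\begin{theorem}\label{upper}
\textbf{(Regret Bound at Every Depth):} In each of the three settings, with probability at least $1-\delta$, layered HC-UCB satisfies
\[
R_T\le C\Lambda\,\frac H\gamma\sqrt{d\omega T}+C\Lambda^7\,\frac{H^2d\omega'}{\gamma^2}.
\]
In settings (O) and (A), it follows that $R_T\le C\Lambda^{7/2}(H/\gamma)\sqrt{d\omega T}$ for every $T$.
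\end{theorem}

\begin{proof}
Steps 1 and 2 establish confidence bounds and control interruptions. Steps 3 to 5 show that a round which completes $s$ scales has a policy of accuracy $\eps_s$ available. Step 6 sums the regret.

\head{Step 1: Concentration.} We analyze an \emph{ideal process}. It differs from the algorithm in one respect: whenever $k_t<\infty$ and $U_t\le1/2$, it records the planned path and the observations on that path, even if the round was interrupted. Step 2 shows that the two processes agree with high probability.

Let $z_k(v)=|\hat g_k(v)-g(v)|/\sigma_k(v)$, with $0/0=0$. Let $Z_k(u)$ be the maximum of $z_k$ over the children of $u$. We claim that, outside an event of probability $6TJHe^{-\Lambda}$, the following hold in all rounds of the ideal process.
\begin{itemize}
\item[(E1)] For every stage, $|\hat g_k-g|\le\beta\sigma_k$ at all non-root nodes and $|\hat r_k-r|\le\beta\sigma_k$ at all leaves.
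\item[(E2)] For every planning stage and every root-to-leaf path, $\sum_{j<H}Z_k(v_j)^2\le H\kappa$.
\item[(E3)] For every audit stage, $Z_k(v_{t,j})^2\le\kappa$ at all internal nodes of the planned path.
\end{itemize}

Suppose first that $\omega'=d$. By \cite[Theorem 2]{abbasi}, a ridge estimate from adaptively chosen features satisfies $\|\hat\theta-\theta\|_V\le1+\sqrt{2\Lambda+\ln\det V}$ at all times, with probability at least $1-e^{-\Lambda}$. Since $\ln\det V\le d\Lambda$, this radius is at most $\beta$. A union bound over the $J(H+1)$ estimates gives (E1).

In settings (O) and (I) we can also use independence. Generate an independent copy of all noise arrays for each possible value of $k_t$, and use copy $k_t$ in round $t$. This does not change the law of the process. Call the rounds and paths recorded in a stage its \emph{design}. The scan up to and including the test at stage $k$ uses only the data of earlier stages and the design of $k$. By induction on $t$, the design of $k$ is thus a function of the agent's random seeds and the noise copies of earlier stages. Condition on these.

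Fix a round and a node $v$ of depth $h$, and let $\phi_i,\eta_i$ be the recorded features and noises at that depth. The error is $\phi(v)^\top V_{k,h}^{-1}(\sum_i\phi_i\eta_i-\theta_c^{(h)})$. Hence $z_k(v)\le1+|\xi|$ for a $1$-sub-Gaussian variable $\xi$. Since $\E e^{\xi^2/4}\le\sqrt2$,
\begin{equation}\label{mgf}
\E e^{z_k(v)^2/8}\le e^{1/4}\sqrt2\le2,\qquad \E e^{Z_k(u)^2/8}\le2K.
\end{equation}
The first bound also holds for reward errors. If $\omega'=H\log_2K$, then $\beta^2/8\ge\Lambda+H\ln K$. A tree has at most $2HK^H$ costs and rewards, so (E1) fails with probability at most $4TJHe^{-\Lambda}$.

If $\omega=\omega'$, then (E1) implies (E2) and (E3). Otherwise we are in setting (I) with $\omega=\log_2K$, so that $\kappa/8\ge\Lambda+\ln(2K^2)$. Along a fixed path, the variables $Z_k(v_j)$ involve different levels and are conditionally independent. Therefore $\E\exp(\sum_jZ_k(v_j)^2/8)\le(2K)^H$. A union bound over rounds, stages and at most $K^H$ paths shows that (E2) fails with probability at most $TJe^{-\Lambda}$.

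Finally, the scan never uses the observed values in an audit stage. In the ideal process, all designs and all planned paths are therefore independent of the audit noise copies. Conditioning on everything else and applying \eqref{mgf} at the planned nodes shows that (E3) fails with probability at most $TJHe^{-\Lambda}$. This proves the claim.

Assume (E1)--(E3) until the end of Step 5. Then $G\ge g$ throughout the scan, and $0\le\ur_s\le r$.

\head{Step 2: Planning errors and interruptions.} Let $s\ge1$. The inequality $xy\le x^2/(4\lambda_s)+\lambda_sy^2$ gives, at the children of any node $u$,
\begin{equation}\label{plan}
-\frac{Z_{\mathsf p}(u)^2}{4\lambda_s}\le P_s-g\le\frac{Z_{\mathsf p}(u)^2}{4\lambda_s}+2\lambda_s(\sigma_{\mathsf p}^2+\sigma_{\mathsf a}^2).
\end{equation}
By (E2), the terms $Z_{\mathsf p}(u)^2/(4\lambda_s\gamma)$ sum to at most $\eps_s/8$ along every path. If $\pi\in\Pi(\min\{G,P_s\})$, then $\pi g(u)\le Z_{\mathsf p}(u)^2/(4\lambda_s)$. Applying \eqref{mix} and \eqref{prod} to $\pi^g\in\Pi(g)$ yields
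\begin{equation}\label{over}
\E_\pi r(v_H)\le V_t^*+\eps_s\qquad\text{for all }\pi\in\Pi(\min\{G,P_s\}).
\end{equation}
This also holds for $s=0$, since $\eps_0=1$.

Now let $s=s_t\ge1$ and let $u$ lie on the planned path. At its children, (E3) gives
\[
A_s-P_s\le2\sqrt\kappa\,\sigma_{\mathsf a}+Z_{\mathsf p}(u)\sigma_{\mathsf p}-\lambda_s(\sigma_{\mathsf a}^2+\sigma_{\mathsf p}^2)\le\frac{4\kappa+Z_{\mathsf p}(u)^2}{4\lambda_s}.
\]
We have $\min\{G,A_s\}\le\min\{G,P_s\}+[A_s-P_s]_+$ and $\bar\pi_t\in\Pi(\min\{G,P_s\})$. So \eqref{prod} gives $\prod_{j<H}\bar q_t(v_{t,j})\ge1-5\eps_s/8$. If $s_t=0$, the product is $1$ because $A_0=P_0$. In both cases,
\begin{equation}\label{survive}
\prod_{j<H}\bar q_t(v_{t,j})\ge\max\{1/2,\,1-\eps_{s_t}\}.
\end{equation}
In particular, no round with $U_t\le1/2$ is interrupted. By induction on $t$, the algorithm coincides with the ideal process on the event (E1)--(E3).

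\head{Step 3: The invariant.} Fix a round and an optimal $\pi^*\in\Pi(g)$, and write $\E_*$ and $\PP_*$ for its path. We claim that if all stages of the first $s$ scales pass, then
\begin{equation}\label{inv}
\E_*\Big[\ur_s(v_H)\prod_{j<H}q_{\pi^*,P_s}(v_j)\Big]\ge V_t^*-\eps_s .
\end{equation}
This is trivial for $s=0$. Assume it for $s-1$, and let $k$ be a stage of scale $s$ reached by the scan. Put $\tilde\pi_k=(\pi^*)^{f_k}\in\Pi(f_k)$ and $q_k=q_{\pi^*,f_k}$. Since $f_k\le P_{s-1}$, \eqref{mix} gives $\E_{\tilde\pi_k}\ur_{s-1}(v_H)\ge V_t^*-2\eps_s$. The choice \eqref{select} then implies
\begin{equation}\label{opt}
\E_{\pi_k}r(v_H)+M_kQ_k(\pi_k)\ge V_t^*-2\eps_s+M_kQ_k(\tilde\pi_k).
\end{equation}
If $k$ passes, the left side is at most $V_t^*+3\eps_s$, by \eqref{over} for $s-1$. Thus $Q_k(\tilde\pi_k)\le5\eps_s/M_k$, and \eqref{mix} gives
\begin{equation}\label{cover}
\E_*\sum_{h\in I_k}\Big(\prod_{j<h}q_k(v_j)\Big)\,\pi^*\sigma_k^2(v_{h-1})\le\frac{5\eps_s}{M_k}.
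\end{equation}
In Steps 4 and 5 we assume that all stages of scale $s$ pass, and deduce \eqref{inv}.

\head{Step 4: The access stages.} Write $W=[\pi^*G]_+$. This function can only decrease during the scan. It satisfies $W\le2$, and $q_k\ge\gamma/(\gamma+W)$ at the time stage $k$ is tested. Just after an access stage $k$ passes, (E1), the inequality $\pi^*g\le0$ and Jensen's inequality give
\begin{equation}\label{width}
W(v_{h-1})^2\le4\beta^2\,\pi^*\sigma_k^2(v_{h-1})\qquad(h\in I_k).
\end{equation}
Let $W_I$ be the value of $W$ after the last stage of block $I$ in scale $s$, and let $\rho=\gamma/\ell$. A path \emph{fails} $I$ if $\sum_{h\in I}W_I(v_{h-1})>\rho$. Let $B_I$ be the event that $I$ is the first block it fails.

We use the following consequence of \eqref{prod}. If $[h]$ is a disjoint union of at most $\ell$ blocks that are completed before stage $k$, and the path fails none of them, then $\prod_{j<h}q_k(v_j)\ge1/e$. By binary expansion, every prefix of $[H]$ is a disjoint union of at most $\ell-2$ blocks.

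Suppose $|I|>1$. Then $[\max I]$ is the union of the prefix preceding $I$ and the two halves of $I$, and all these blocks precede $I$. On $B_I$, every product in \eqref{cover} is therefore at least $1/e$. Also $\sum_{h\in I}W_I(v_{h-1})^2\ge\rho^2/|I|$ on $B_I$, by Cauchy--Schwarz. With \eqref{width}, this gives
\[
\PP_*(B_I)\le\frac{4e\beta^2|I|}{\rho^2}\cdot\frac{5\eps_s}{M}.
\]

Suppose $I=\{h\}$. Let $W^i$ be the value of $W(v_{h-1})$ after $i$ of the $L$ stages of $I$. Since $\gamma+W^0\le3\le2^L\gamma$, on every path some $i\in[L]$ satisfies $\gamma+W^{i-1}\le2(\gamma+W^i)$. On $B_I$ we have $W^i\ge W^L>\rho$, so for this $i$,
\[
\frac{\gamma\,(W^i)^2}{\gamma+W^{i-1}}\ge\frac{\gamma\,(W^i)^2}{2(\gamma+W^i)}\ge\frac{\rho^2}4.
\]
Moreover, on $B_I$ all $L$ stages have $\prod_{j<h-1}q_k(v_j)\ge1/e$. Summing \eqref{cover} over these stages and using \eqref{width}, we obtain
\[
\PP_*(B_I)\le\frac{16e\beta^2L}{\rho^2}\cdot\frac{5\eps_s}{M}.
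\]
Let $\mathcal G$ be the event that no block is failed. It depends only on $v_0,\dots,v_{H-1}$. Adding the two kinds of bounds,
\begin{equation}\label{bad}
\PP_*(\mathcal G^c)\le\frac{80e\beta^2\ell^2n\,\eps_s}{\gamma^2M}\le\frac{\eps_s}3 .
\end{equation}

\head{Step 5: The planning and audit stages.} On $\mathcal G$, all products in \eqref{cover} are at least $1/e$ for $k\in\{\mathsf p,\mathsf a\}$. For both stages, therefore,
\[
\E_*\Big[\one_{\mathcal G}\sum_{j<H}\pi^*\sigma_k^2(v_j)\Big]\le X:=\frac{5e\gamma^2\eps_s^2}{700H\kappa}.
\]
Since $r-\ur_s\le2\beta\sigma_{\mathsf p}$ and $\beta^2\le H\kappa$, Cauchy--Schwarz gives
\begin{equation}\label{rew}
\E_*\big[\one_{\mathcal G}\,(r-\ur_s)(v_H)\big]\le2\beta\sqrt X\le\eps_s/3 .
\end{equation}
By \eqref{prod}, \eqref{plan} and $\pi^*g\le0$,
\begin{equation}\label{cost}
\E_*\Big[\one_{\mathcal G}\Big(1-\prod_{j<H}q_{\pi^*,P_s}(v_j)\Big)\Big]\le\frac{\eps_s}8+\frac{4\lambda_sX}{\gamma}=\Big(\frac18+\frac{40e}{700}\Big)\eps_s\le\frac{\eps_s}3 .
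\end{equation}
For $q\in[0,1]$ we have $r-\ur_sq\le\min\{1,(r-\ur_s)+(1-q)\}$. Adding \eqref{bad}, \eqref{rew} and \eqref{cost} proves \eqref{inv}.

\head{Step 6: Summing the regret.} Let $\E_t$ denote expectation given the past and the context of round $t$ in the ideal process. Put $Y_t=r(v_{t,H})-\one\{U_t>1-\eps_{s_t}\}\in[-1,1]$. By the Azuma--Hoeffding inequality, $\sum_t(\E_tY_t-Y_t)\le\sqrt{2T\Lambda}$ except with probability $e^{-\Lambda}$.

For a stage $k$ and a level $h$, put $X_t=\one\{k_t=k,\,U_t\le1/2\}\,\sigma_k(v_{t,h})^2\in[0,1]$. Round $t$ multiplies $\det V_{k,h}$ by $1+X_t\ge e^{X_t/2}$, so $\sum_tX_t\le2d\Lambda$. Since $\E_te^{-X_t}\le e^{-\E_tX_t/2}$, Markov's inequality gives $\sum_t\E_tX_t\le2\sum_tX_t+2\Lambda$ except with probability $e^{-\Lambda}$. As $U_t$ is independent of the planned path, these events imply
\begin{equation}\label{pot}
\sum_{t:\,k_t=k}Q_k(\bar\pi_t)\le12\,|I_k|\,d\Lambda .
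\end{equation}
The total failure probability, including Step 1, is at most $8TJHe^{-\Lambda}\le\delta$. Assume that no failure occurs.

By \eqref{survive}, $r(a_t)\ge Y_t$. If the scan stops at stage $k$ of scale $s$, then \eqref{opt} and the stopping rule give
\[
V_t^*-\E_tY_t\le4\eps_s+M_kQ_k(\bar\pi_t)\le5M_kQ_k(\bar\pi_t).
\]
If all stages pass, compare $\bar\pi_t$ with $(\pi^*)^{\min\{G,P_S\}}$. Then \eqref{inv} gives $V_t^*-\E_tY_t\le2\eps_S$. With \eqref{pot},
\[
R_T\le\sqrt{2T\Lambda}+2T\eps^\circ+60d\Lambda\Big(\frac{1400H^2\kappa\,2^{S+1}}{\gamma^2}+\frac{700S\beta^2\ell^2n^2}{\gamma^2}\Big).
\]
If $\eps^\circ\ge1$, the theorem follows from $R_T\le T$. Otherwise $2^S\le2/\eps^\circ$. Since $d\Lambda H^2\kappa/\gamma^2=16T(\eps^\circ)^2$, all terms but the last are $O(T\eps^\circ)$. The last is $O(\Lambda^7H^2d\omega'/\gamma^2)$, because $S,L,\ell=O(\Lambda)$. When $\omega'=\omega$, the final assertion follows from $R_T\le T$ and $\min\{T,y\}\le\sqrt{Ty}$.
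\end{proof}

\head{Implication.} For two levels and contexts fixed in advance, the regret is $\widetilde O(\sqrt{dT\log K}/\gamma)$. Compared with Theorem 1 of \cite{baheri}, the term $d\sqrt T$ is gone, as are the assumed low-level algorithm and the restriction on the number of low-level actions. Theorem~\ref{lower} shows that a safe algorithm cannot avoid the factor $1/\gamma$, and cannot attain this rate for adaptive contexts.

\begin{theorem}\label{safe}
\textbf{(Constraint Satisfaction at All Levels):} On the event of probability at least $1-\delta$ used in Theorem~\ref{upper}, the run of layered HC-UCB is safe.
\end{theorem}

\begin{proof}
After an interruption the agent takes only fallbacks, which are feasible. Before an interruption its current node $u$ lies on the planned path. By (E1) and (E3), the function $f=\min\{G,A_{s_t}\}$ satisfies $f\ge g$ at every child of $u$. The distribution used at $u$ therefore has mean excess cost at most
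\[
\bar q_t(u)\,[\bar\pi_tf(u)]_+-(1-\bar q_t(u))\,\gamma=0.\qedhere
\]
\end{proof}

\head{Implication.} The constraints hold from the first round on. Slack in one round, level or branch is never used to offset an excess in another.

\begin{theorem}\label{lower}
\textbf{(Minimax Lower Bound):} Let $d\ge2$, $K\ge3$, $T\ge d^2$ and $\gamma\le1/8$, and fix one of the three settings. Suppose that an algorithm is safe with probability at least $7/8$ on every instance of that setting. Then on some instance of that setting,
\[
\E R_T\ge c\min\Big\{T,\ \frac H\gamma\sqrt{d\omega T}\Big\}.
\]
In setting (A) with $d>2^{18}$, this also holds for $K=2$.
\end{theorem}

\begin{proof}
We build trees in which uncertainty about costs forces the agent to give up some reward at each of $N\ge H/2$ levels. We then create this uncertainty in each setting. Symbols introduced in this proof are unrelated to those of the algorithm.

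\head{Step 1: Gates.} Let $m=d-1$, $\tau^{(h)}=\gamma$ and $\theta_r=e_1$. The first $H-N$ levels have zero features, and every node of depth $H-N$ is a \emph{gate}. A gate has a fallback child, whose subtree is a path with zero features. Its other children are \emph{live} and have features $\frac12(1,w)$, where $w$ is a unit vector in $\mathbb R^m$. Live nodes that are not leaves are again gates. Live leaves have reward $1/2$ and other leaves have reward $0$.

Set $\theta_c^{(h)}=2(\gamma+\mu,\nu_h)$, so that a live node has excess cost $\mu+\langle\nu_h,w\rangle$. The norm condition holds if $0\le\mu\le1/8$ and $\|\nu_h\|\le1/4$. The costs of live nodes have standard Gaussian noise, and all other observations are noiseless. Probabilities below include a prior on the $\nu_h$.

For $\Delta>0$ let $\alpha=\Delta/(\gamma+\Delta)$. Let $F_{t,h}$ be the event that the level-$h$ choice in round $t$ is made at a gate and gives the fallback probability less than $\alpha$. On $F_{t,h}$, the run is unsafe if the mean excess cost, conditional on choosing a live child, is at least $\Delta$. Suppose that
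\begin{equation}\label{gate}
\PP(F_{t,h})\le3/4\qquad\text{for all $t$ and all $h>H-N$}.
\end{equation}
Let $\psi_t$ be the probability that round $t$ ends at a leaf that is not live. At each of the last $N$ levels, the agent is at a gate with probability at least $1-\psi_t$. Leaving the gates at different levels are disjoint events, so $\psi_t\ge N\alpha(1/4-\psi_t)$. Hence
\begin{equation}\label{exit}
\psi_t\ge\tfrac18\min\{1,N\alpha\}\ge\tfrac1{16}\min\{1,N\Delta/\gamma\}.
\end{equation}

\head{Step 2: Settings (I) and (O).} For an integer $1\le k\le m$, form $J=\lfloor m/k\rfloor$ disjoint groups of $k$ coordinates. The rounds cycle through the groups, so each group is used at most $n=\lceil T/J\rceil$ times. A live node has a label $y\in\{\pm1\}^k$, and its vector $w$ equals $y/\sqrt k$ on the current group and zero elsewhere. Put
\[
\eps=\frac{k}{4\sqrt n},\qquad\mu=\frac\eps2,\qquad\nu_h=-\frac{\eps}{2\sqrt k}\,\xi_h,
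\]
where $\xi_h$ has independent uniform signs on the grouped coordinates and is zero elsewhere. Since $T\ge d^2$, we have $\mu\le1/8$ and $\|\nu_h\|\le kJ/(8\sqrt T)\le1/8$. Also $\eps\ge\frac18\sqrt{km/T}$. The excess cost of a live node is $\eps$ times the fraction of coordinates of the current group on which $y$ and $\xi_h$ disagree. We use two trees.
\begin{itemize}
\item For (I), take $N=H$ and $k=\min\{m,\lfloor\log_2(K-1)\rfloor\}$. Each gate has one live child for each label. The vectors $\xi_h$ are independent, and so are the noises.
\item For (O), we may assume $H\ge2$, since the case $H=1$ is covered by (I). Take $N=\lceil H/2\rceil$ and $k=\min\{m,\lfloor H/2\rfloor\lfloor\log_2K\rfloor\}$. The first $\lfloor H/2\rfloor$ levels form a complete $K$-ary tree. Label its end nodes so that every label occurs. Each gate has one live child, which inherits its label. All $\xi_h$ are equal, and all live nodes in a round share one noise variable.
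\end{itemize}
In both cases $k\ge c\,\omega$. Also $V_t^*=1/2$, because the correct labels give a live path with zero excess costs.

Flip one of the independent signs. This shifts at most $n$ distinct Gaussian observations, each by $\eps/k$; in the second tree, all live costs observed in a round are identical and count once. By the chain rule, the two laws of the interaction have Kullback--Leibler divergence at most $n\eps^2/(2k^2)=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Any guess of this sign is therefore wrong with probability at least $7/16$.

Fix $t$ and $h$. Let $D\in[0,1]$ be the mean fraction of wrong signs under the agent's level-$h$ distribution conditioned on the live children. If that conditional distribution is undefined, use a uniform label. Then $\E D\ge7/16$, so $\PP(D\ge1/16)\ge2/5$. With $\Delta=\eps/16$, the event $F_{t,h}\cap\{D\ge1/16\}$ makes the run unsafe. Thus $\PP(F_{t,h})\le3/5+1/8$, which proves \eqref{gate}. Since $\E R_T=\frac12\sum_t\psi_t$, \eqref{exit} gives the bound on average over the signs, and hence for some choice of signs.

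\head{Step 3: Setting (A).} If $m<2^{18}$, the bound for (I) suffices. Otherwise take $N=H$, one live child per gate, independent noises and $\mu=0$. Put
\[
\zeta=2^{-14}\min\{m/\sqrt T,\ \gamma/H\},\qquad s=\zeta/\sqrt m\le\zeta/512,
\]
and draw the $\nu_h$ independently from $\mathcal N(0,s^2I)$. By Markov's inequality, the event $B$ that some $\|\nu_h\|$ exceeds $1/4$ satisfies
\[
\PP(B)\le16H\zeta^2\le2^{-10}H\zeta/\gamma\le2^{-24}.
\]
In the \emph{base environment}, all live nodes of round $t$ use the same vector $w_t$, drawn independently and uniformly from the unit sphere.

Fix $t$ and $h$. Given the agent's history before round $t$, the vector $\nu_h$ has a Gaussian law $\mathcal N(\hat\nu,\Sigma)$ with $\operatorname{tr}\Sigma^{-1}\le m/s^2+T\le2m/s^2$. So $Z=\Sigma^{-1/2}(\nu_h-\hat\nu)$ is standard Gaussian and independent of that history. Consider the adaptive environment that agrees with the base one except that it uses $w=Z/\|Z\|$ in round $t$. The joint law of the history and the round-$t$ context is unchanged. Feedback arrives only at the end of the round, so $\PP(F_{t,h})$ is unchanged as well.

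In this environment the live node of depth $h$ in round $t$ has excess cost
\[
\langle\nu_h,w\rangle=\langle\hat\nu,w\rangle+\|Z\|\,w^\top\Sigma^{1/2}w .
\]
We have $\E\langle\hat\nu,w\rangle^2=\E\|\hat\nu\|^2/m\le s^2$ and $\E\,w^\top\Sigma^{-1}w\le2/s^2$. By the inequalities of Markov and Chebyshev, the events
\[
|\langle\hat\nu,w\rangle|\le4s,\qquad w^\top\Sigma^{-1}w\le16/s^2,\qquad\|Z\|^2\ge m/4
\]
fail with probabilities at most $1/16$, $1/8$ and $1/16$, respectively. Jensen's inequality gives $w^\top\Sigma^{1/2}w\ge(w^\top\Sigma^{-1}w)^{-1/2}$. With probability at least $3/4$, the excess cost is therefore at least $\zeta/8-4s\ge\Delta:=\zeta/16$. For every parameter outside $B$, the modified environment is an instance of (A). Hence $\PP(F_{t,h})\le1/4+1/8+\PP(B)$, and \eqref{gate} holds in the base environment.

By \eqref{exit}, $\psi_t\ge H\zeta/(256\gamma)$ in the base environment. Let $\pi$ be the policy that always takes the live child. By \eqref{prod}, the feasible policy $\pi^g$ misses the live leaf with probability at most $\sum_h\E|\langle\nu_h,w_t\rangle|/\gamma\le Hs/\gamma\le H\zeta/(512\gamma)$. The expected regret per round is thus at least $2^{-10}H\zeta/\gamma$. The event $B$ contributes at most $\PP(B)/2\le2^{-11}H\zeta/\gamma$ to this. Some parameter outside $B$ therefore has $\E R_T\ge2^{-11}TH\zeta/\gamma$, as required.
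\end{proof}

\head{Remarks:}

\noindent 1) Taking $\delta=1/(8T)$ turns Theorem~\ref{upper} into a bound on expected regret, so the upper and lower bounds concern the same quantity.

\noindent 2) In Step 3 the regret is incurred on i.i.d.\ contexts. The agent pays the extra factor $\sqrt d$ because it must remain safe against a single adaptive context that it cannot recognize.

\head{Implication.} Under the hypotheses of Theorem~\ref{lower}, the minimax regret of safe algorithms in settings (O) and (A) is $\min\{T,(H/\gamma)\sqrt{d\omega T}\}$ up to logarithmic factors. The same holds in setting (I) if $H=O(1)$ or $T\ge H^4d\omega/\gamma^2$, since $\omega'\le H\omega$. In every setting the price of depth is at least linear in $H$ until the regret reaches order $T$. This exceeds the factor $\sqrt H$ in the lower bound stated in \cite{baheri}.

\section{Conclusions}

We determined the minimax regret of safe learning in linear hierarchical constrained bandits, up to logarithmic factors. For a bounded number of actions per level and contexts fixed in advance, it is $H\sqrt{dT\min\{d,H\}}/\gamma$. Independent noise across levels lowers it to $H\sqrt{dT}/\gamma$ for long horizons, and adaptive contexts raise it to $Hd\sqrt T/\gamma$.

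Three questions remain. Our bounds do not match for deep hierarchies in setting (I) when $T<H^4d\omega/\gamma^2$. We have not optimized the logarithmic factors. Finally, the algorithm reads the whole tree, and it would be useful to attain the same rates efficiently when the tree has a short implicit description.

\end{document}
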